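# The more you test, the more you may peek: Sharp limits on optional stopping for the enrichment of the smallest P-values

Claude

*Autonomous unpublished manuscript*

**Significance.** The top hits of a large scan tend to be genuine when sample sizes are fixed in advance. We determine how much of this protection remains when the investigator watches the data and decides when each test ends. A large scan tolerates every such practice up to a critical sample size, which grows with the number of tests. Past that size, a simple stopping rule fills the top of the list with false signals.

**Abstract.** Vsevolozhskaya, Kuo, Ruiz, Diatchenko and Zaykin showed that the expected proportion of genuine signals (EPGS) among the smallest of $k$ P-values approaches one as $k$ grows. We ask whether this enrichment survives optional stopping. Each test may be continued, in any data-dependent way, to at most $T$ times its planned sample size, and tests are ranked by nominal P-values. Suppose that the noncentralities of genuine signals are bounded and have smallest value $\gamma_{\min}>0$. Then EPGS tends to one under every sampling plan when $T$ is below $32\ln k/(\gamma_{\min}\ln\ln k)$, and can be driven to zero when $T$ is above it. The constant 32 is exact. For a single effect size we locate the transition to within $o(1)$ and show that the worst-case EPGS follows a logistic curve across it. We also find how fast the rate of genuine signals may decline. For Gamma-distributed noncentralities, the critical $T$ is a power of $k$ if the scale parameter is below $2/e^2$, and the exponential of a power of $k$ if it is above. Both exponents are explicit.

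---

Testing many hypotheses and reporting the best ones is often counted as P-hacking. Vsevolozhskaya et al. [1] showed that it can improve the quality of what is reported: if genuine signals occur at a constant or slowly declining rate, the smallest P-values are genuine with probability approaching one. Their sample sizes are fixed. They caution that a P-value conflates effect size with sample size, so that their conclusions are easiest to interpret when sample sizes are similar.

Another form of P-hacking exploits exactly this conflation. An investigator who keeps sampling can make a null result as significant as desired [2, 3]. By Lindley's paradox [4], a given small P-value favors the null hypothesis once the sample is large enough. Many tests therefore work for enrichment, while optional stopping can work against it. Which prevails?

Earlier work on optional stopping addresses different questions. Posterior probabilities remain valid after stopping and selection [5, 6], and cannot be steered to a foregone conclusion [7, 8]. This does not say that the posterior probability of the top nominal hit is large. Other work corrects critical values or P-values for peeking [9, 10], or designs adaptive multiple tests with error control [11]. We leave the P-values uncorrected and ask what their ranking is worth under the least favorable sampling plan. We have found no earlier treatment of this question.

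The answer turns on a limit to the investigator's power. A statistic can only be stopped at a value that its path actually visits. Among very many tests, a few have statistics that stay high at *every* permitted sample size. These tests put a floor under the top hits, and enrichment is guaranteed as long as a statistic at the floor is strong evidence. We show that this mechanism gives the exact thresholds.

## Results

We use the independent two-group model of [1], with a point null and two-sided normal tests. Sample size $t$ is measured in multiples of the planned size. The accumulating score and the $z$ statistic of test $i$ are

$$X_i(t)=\theta_it+B_i(t),\qquad Z_i(t)=X_i(t)/\sqrt t,\qquad i=1,\dots,k,$$

where the $B_i$ are standard Brownian motions. With probability $1-h$ the test is null and $\theta_i=0$. Otherwise it is genuine and $\theta_i=\pm\sqrt{\gamma_i}$. The two signs are equally likely, and the chi-squared noncentrality $\gamma_i$ has a fixed distribution $\Gamma$ on $(0,\infty)$. All these random quantities are independent.

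A *sampling plan* is a random vector $\tau\in[1,T]^k$ that does not look ahead. That is, each event $\{\tau_1\le t_1,\dots,\tau_k\le t_k\}$ is determined by the paths $X_i$ on $[0,t_i]$ and an independent random seed. The investigator may thus pause, compare and resume tests at will.

Test $i$ is reported with the nominal P-value $2\Phi(-|Z_i(\tau_i)|)$. EPGS is the expected proportion of genuine signals among the $u$ smallest P-values, with ties broken by any rule based on the reported data. Our object is the guaranteed proportion

$$W=\inf_{\text{plans }\tau}\ \mathrm{EPGS}.$$

It is nonincreasing in $T$, and for $T=1$ it is the EPGS of [1]. We allow $u$, $h$ and $T$ to depend on $k$, keep $h$ bounded away from one, and take limits as

$$n=k/u\to\infty .$$

For the minimum P-value, $n=k$.

Neither unequal sample sizes nor the simple pursuit of small P-values is harmful by itself.

**Proposition 1.** *Let $h\in(0,1)$ be constant, and let $\Gamma$ and $T$ be arbitrary. Then $\mathrm{EPGS}\to1$ if the sample sizes are chosen independently of the effects and the data. The same holds if every test is reported, with hindsight, at its smallest P-value over $[1,T]$.*

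A harmful plan must also lower the leaders. It keeps sampling tests that look strong and stops them as soon as they fade. Our first theorem shows exactly when this can succeed.

**Theorem 1.** *Let the support of $\Gamma$ have smallest point $\gamma_{\min}>0$ and largest point $\gamma_{\max}<\infty$. Put*

$$R=\frac{4+\ln T}{8\ln n}\,\max\left\{\frac{\gamma_{\min}T}{4},\ \frac{\ln^2(1/h)}{\gamma_{\max}}\right\}.$$

*Then $W\to1$ if $\limsup R<1$, and $W\to0$ if $\liminf R>1$.*

*In particular, for constant $h$ put*

$$T_c=\frac{32\ln n}{\gamma_{\min}\ln\ln n}.\tag{1}$$

*Then $W\to1$ if $\limsup T/T_c<1$, and $W\to0$ if $\liminf T/T_c>1$. This threshold is unchanged if data arrive only in whole batches, so that $T$ and all $\tau_i$ are integers.*

The floor in this range is $x_*=\sqrt{8\ln n/(4+\ln T)}$. The first term in $R$ decides whether Lindley's paradox applies to a statistic $x_*$ at the largest sample size. The second decides whether the same statistic overcomes the prior odds at the smallest sample size. If top statistics stayed at their usual height $\sqrt{2\ln n}$, the paradox would set in at $T=8\ln n/\gamma_{\min}$. Lowering the leaders changes the order of the threshold.

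The theorem also covers declining rates of genuine signals. It was shown in [1] that $h\propto1/\ln k$ suffices at $T=1$. For every fixed $T$, Theorem 1 places the boundary at

$$\ln(1/h)\sim\sqrt{\frac{2\gamma_{\max}\ln n}{1+\frac14\ln T}} .$$

The case $T=1$ is a routine extreme-value calculation. The denominator is the cost of optional stopping.

For a single effect size, we can follow the loss of enrichment through the transition. Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function, and put

$$L(y)=\left(y+\omega y^{1/3}+\tfrac76\right)\ln(y/\gamma)+y .\tag{2}$$

**Theorem 2.** *Let all genuine signals have noncentrality $\gamma$, and let $h\in(0,1)$ be constant. Let $y_n>\gamma$ solve $L(y_n)=2\ln n$, and put $T_n=16y_n/\gamma$. If $T-T_n\to d\in\mathbb R$, then*

$$W\longrightarrow\frac{h}{h+2(1-h)e^{\gamma d/4}} .$$

Thus the critical sample size grows without bound, but the fall from near one to near zero takes only a bounded number of additional planned samples.

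Effect size distributions in genetics are often taken to be L-shaped, and the simulations in [1] use a Gamma distribution. Such a distribution protects the ranking twice: its large effects raise the floor, and its small effects delay Lindley's paradox.

**Theorem 3.** *Let $\Gamma$ be the Gamma distribution with shape $\nu$ and scale $\beta$, and let $h\in(0,1)$ and $c>0$ be constant. Put*

$$\rho=\frac{4}{2+\ln(2/\beta)}\quad(\beta\le2),\qquad\rho=1+\frac\beta2\quad(\beta\ge2).$$

*(a) Let $\beta<2/e^2$, so that $\rho<1$, and let $T=n^c$. Then $W\to1$ if $c<\rho/\nu$, and $W\to0$ if $c>\rho/\nu$.*

*(b) Let $\beta>2/e^2$, so that $\rho>1$, and let $T=\exp(n^c)$. Then $W\to1$ if $c<\rho-1$, and $W\to0$ if $c>\rho-1$.*

Here the floor is $\sqrt{2\rho\ln n}$. When $\rho<1$, plenty of null statistics exceed it at any one sample size. When $\rho>1$, the investigator must wait for them through about $n^{\rho-1}$ doublings of the sample. This explains the jump at $\beta=2/e^2$.

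## Discussion

Massive testing protects the top hits against optional stopping, and the protection increases with the number of tests. Below the thresholds, no correction and no knowledge of the stopping rule are needed. How far the protection extends depends strongly on the effect sizes. With a fixed effect, the critical $T$ is less than logarithmic in $k$. With the Gamma(0.25, 5) distribution of [1], reading 5 as the scale, it is $\exp(k^{2.5+o(1)})$ for the top hit. At fixed sample size, both models simply give $\mathrm{EPGS}\to1$.

Just above the threshold in Eq. 1, the harmful plan produces top hits with $Z^2$ of order $\ln n/\ln\ln n$, far short of Bonferroni significance. The conclusion of [1] that even nonsignificant top hits are enriched is therefore the first to fail. The plan is a worst case, although its ingredients are familiar: follow up promising results, drop them when they weaken, and report pooled P-values. Posterior probabilities that use the final sample sizes remain valid throughout (Lemma 1) and would expose the false hits.

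We have assumed independent tests, known variance, a point null and symmetric signs. The boundary case $\beta=2/e^2$ is left open. Convergence is also slow. For $\gamma=4$ and $n=10^6$, Eq. 2 gives $T_n\approx43$, which indicates the scale of the threshold but is not a finite-sample guarantee. The bounds in Lemmas 2 and 3 hold for every $k$.

## SI Text

Section S1 reduces the problem to probabilities for a single test, and Section S2 estimates the probability that determines the floor. Sections S3–S5 prove the three theorems, and Section S6 proves Proposition 1. We drop the index $i$ when discussing one test, and write $\Pr_0$ for the law of a null test.

### S1. Bounds on the guaranteed proportion of genuine signals

At a fixed sample size $t$, the Bayes factor and the posterior probability of a genuine signal are

$$\Lambda(z,t)=\int\cosh(z\sqrt{\gamma t})\,e^{-\gamma t/2}\,\Gamma(d\gamma),\qquad g(z,t)=\frac{h\Lambda(z,t)}{1-h+h\Lambda(z,t)} .$$

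Both are continuous and increase with $|z|$. For $z\ge0$ and $s=\sqrt{\gamma t}$, the integrand satisfies

$$\tfrac12e^{s(z-s/2)}\le\cosh(zs)\,e^{-s^2/2}\le e^{s(z-s/2)} .\tag{S1}$$

Applying the Brownian maximal inequality on each interval $[r^j,r^{j+1}]$ gives, for every $r>1$,

$$\Pr\nolimits_0\Big(\max_{[1,T]}|Z|\ge x\Big)\le2\Big(1+\frac{\ln T}{\ln r}\Big)e^{-x^2/(2r)} .\tag{S2}$$

The first lemma is the stopping rule principle [5] in our setting.

**Lemma 1.** *Under any plan, the probability that test $i$ is genuine, given the seed and all reported pairs $(\tau_j,Z_j(\tau_j))$, is $g(Z_i(\tau_i),\tau_i)$.*

*Proof.* Suppose first that $\tau$ takes values in a finite grid. The event $\{\tau=(t_1,\dots,t_k)\}$ is determined by the seed and the data up to these times. Bayes' formula on each such event gives

$$E\big[\mathbf 1\{\theta_i\ne0\}\,f\big]=E\big[g(Z_i(\tau_i),\tau_i)\,f\big]$$

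for every bounded continuous function $f$ of the seed and the reported pairs. For a general plan, round every $\tau_j$ up to a grid containing $T$. This is again a plan. As the mesh tends to zero, the identity passes to the limit by continuity and dominated convergence. ∎

Hence EPGS is the expected average of $g$ over the top $u$ tests. Define

$$q(x)=\Pr\big(|Z(t)|>x\text{ for all }t\in[1,T]\big),\qquad\varepsilon(p)=\Pr\big(\mathrm{Bin}(k,p)<u\big).$$

By Chebyshev's inequality, $\varepsilon(p)\le4/(np)$ when $np\ge2$.

**Lemma 2.** *(a) For every $x>0$,*

$$1-W\le\varepsilon(q(x))+\min\Big\{\max_{1\le t\le T}\big(1-g(x,t)\big),\ \ n\Pr\nolimits_0\big(\max_{[1,T]}|Z|>x\big)\Big\}.$$

*(b) Fix $x>0$, a number $\bar g$, and a stopping time $\tau\in[1,T]$ for one test. If $|Z(\tau)|>x$, call the test **promoted** when $g(Z(\tau),\tau)\le\bar g$ and **escaped** otherwise. Let these two events have probabilities $p$ and $p_{\rm esc}$. Then*

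$$W\le\bar g+np_{\rm esc}+\varepsilon(p).$$

*Proof.* (a) With probability $1-\varepsilon(q(x))$, at least $u$ tests have $|Z|>x$ throughout $[1,T]$. On this event every top hit exceeds $x$, whatever the plan. The first bound now follows from Lemma 1. The second follows by counting all null tests that ever exceed $x$ and dividing by $u$.

(b) Apply the rule separately to every test. With probability $1-\varepsilon(p)$, at least $u$ tests are promoted. Every top hit is then promoted or escaped, and the expected number of escaped tests is $kp_{\rm esc}$. ∎

We mostly use the following *screening rule*, with levels $x<x'$ and a time $t_0\in[1,T)$.

- If $|Z(1)|\ge x$, stop when $|Z|$ first equals $x$.
- If $|Z(1)|<x$, stop when $|Z|$ first equals $x$, provided this happens by time $t_0$. Otherwise stop when it first equals $x'$.
- In either case, stop at $T$ at the latest.

A test that ends above $x$ either stayed above $x$ throughout, or ended after $t_0$ at a height of at most $x'$. We may therefore take

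$$\bar g=\max_{t_0\le t\le T}g(x',t),\qquad p_{\rm esc}\le q(x).\tag{S3}$$

A test with $|Z|<x$ on $[1,t_0]$ is promoted if its unstopped path reaches $|Z|\ge x'$ by time $T$, or if $|Z(T)|>x$.

To bound $p$, fix $\lambda\in(0,1)$ and consider the times $s_j=t_0\lambda^{-j}$ for $0\le j\le J=\lfloor\ln(T/t_0)/\ln(1/\lambda)\rfloor$. Given the past, the increment $B(s_j)-B(s_{j-1})$ has the sign of $B(s_{j-1})$ and size at least $x'\sqrt{s_j}$ with probability $\zeta=\Phi(-x'/\sqrt{1-\lambda})$. Thus

$$p\ge(1-h)\,\Pr\nolimits_0\big(\max_{[1,t_0]}|Z|<x\big)\,\big(1-(1-\zeta)^J\big).\tag{S4}$$

### S2. Probability that a statistic cannot be lowered

Let $Q_\theta(x)=\Pr\big(B(t)+\theta t>x\sqrt t\text{ on }[1,T]\big)$, which increases with $\theta$. A continuous path with $|Z|>x$ cannot change sign, so

$$E\,Q_{|\theta|}(x)\le q(x)\le2E\,Q_{|\theta|}(x),\tag{S5}$$

where the expectation is over the prior. For $\theta\ge0$ put

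$$I(x,\theta,T)=\frac12(x-\theta)_+^2+\frac12\int_1^T\Big(\frac{x}{2\sqrt t}-\theta\Big)_+^2dt .$$

The next lemma uses the standard concave-majorant method for boundary non-crossing; see [12].

**Lemma 3.** *For $x,\delta>0$ and $\theta\ge0$,*

$$e^{-I(x+\delta,\theta,T)}\Pr(A)\le Q_\theta(x)\le e^{-I(x,\theta,T)},$$

*where $A=\big\{|B(t)|<\max(\delta\sqrt t,\ \theta t-x\sqrt t)\text{ on }[1,T]\big\}$.*

*Proof.* Let $v(t)$ equal $(x-\theta)_+$ on $[0,1]$, equal $(x/(2\sqrt t)-\theta)_+$ on $(1,T]$, and vanish afterwards. Put $f(t)=\int_0^tv$. Then $v$ is nonincreasing, $\int v^2=2I$, and $f(t)\ge x\sqrt t-\theta t$ on $[1,T]$. The positive measure $-dv$ is carried by points of $[1,T]$ where equality holds. On the event defining $Q_\theta(x)$, integration by parts therefore gives

$$\int v\,dB=\int B\,d(-v)\ge\int f\,d(-v)=2I .$$

The left side is normal with mean zero and variance $2I$, which proves the upper bound.

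For the lower bound, construct $f$ with $x+\delta$ in place of $x$. Then $f(t)\ge\max\{0,(x+\delta)\sqrt t-\theta t\}$ on $[1,T]$, so $B-f\in A$ implies the required event. Since $A$ is symmetric, the Cameron–Martin formula and Jensen's inequality give $\Pr(B-f\in A)\ge e^{-I(x+\delta,\theta,T)}\Pr(A)$. ∎

### S3. Bounded effect sizes: proof of Theorem 1

Write $a=\sqrt{\gamma_{\min}}$, $b=\sqrt{\gamma_{\max}}$ and $x_*^2=8\ln n/(4+\ln T)$. Then

$$\sqrt R=\max\Big\{\frac{a\sqrt T}{2x_*},\ \frac{\ln(1/h)}{bx_*}\Big\}.$$

**The floor.** Suppose that $T=O(x_*^2)$, which forces $x_*\to\infty$. We claim that for each fixed $c>0$,

$$q(cx_*)=n^{-c^2+o(1)} .\tag{S6}$$

Put $x=cx_*$, so that $I(x,0,T)=x^2(4+\ln T)/8=c^2\ln n$. For the lower bound, use $q\ge Q_0$ and Lemma 3 with $\delta=\sqrt x$. Here $\Pr(A)\to1$ by Eq. S2. For the upper bound, use $q\le2Q_b$. The inequality $(y-b)_+^2\ge y^2-2by$, valid for $y\ge0$, gives

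$$I(x,b,T)\ge I(x,0,T)-bx\sqrt T .$$

The function $\sqrt T/(4+\ln T)$ is increasing, and so is $O(x/\ln x)$ here. Hence $bx\sqrt T=o(\ln n)$, and Eq. S6 follows.

**Enrichment when $\limsup R<1$.** Now $T=O(x_*^2)$. Choose $\eta>0$ so small that $x=(1-\eta)x_*$ eventually satisfies

$$(a+\eta)\sqrt T\le2(1-\eta)x,\qquad\ln(1/h)\le(b-2\eta)x .$$

By Eq. S6, $nq(x)\to\infty$. Let $t_1=(b/(a\eta))^2$ and $s=\sqrt{\gamma t}$.

- For $t_1\le t\le T$, effects with $\sqrt\gamma\le a+\eta$ give $s(x-s/2)\ge s\eta x\ge bx$.
- For $1\le t\le t_1$, effects with $\sqrt\gamma\ge b-\eta$ give $s(x-s/2)\ge(b-\eta)x-b^2t_1/2$.

Both sets of effects have positive $\Gamma$-probability. By Eq. S1, $h\Lambda(x,t)$ is at least a constant times $e^{\eta x}$, uniformly on $[1,T]$. Lemma 2(a) gives $W\to1$.

**Loss of enrichment when $\liminf R>1$.** Passing to subsequences, it is enough to treat two cases, for a fixed $c>0$.

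*Case A: $a\sqrt T\ge2(1+c)x_*$.* Since $W$ is nonincreasing in $T$, we may decrease $T$ until equality holds. Then $T\asymp x_*^2\to\infty$ and $x_*^2=o(\ln n)$. Use the screening rule with

$$x=(1+\eta)x_*,\qquad x'=(1+2\eta)x_*,\qquad t_0=(1-\eta)T,$$

where $\eta$ is so small that $a\sqrt{t_0}\ge2(1+\eta)x'$. By Eq. S1, $\Lambda(x',t)\le e^{-2\eta x'^2}$ for $t\ge t_0$, so $\bar g\to0$. By Eqs. S3 and S6, $np_{\rm esc}\to0$. Eqs. S2 and S4, with $\lambda=1-\eta$ and $J=1$, give $p\ge e^{-O(x_*^2)}=n^{-o(1)}$. Lemma 2(b) gives $W\to0$.

*Case B: $\ln(1/h)\ge(1+c)bx_*$ and $a\sqrt T<2(1+c)x_*$.* Take $0<\eta<\min(c/4,1/5)$ and put

$$x=\min\big\{(1+\eta)x_*,\ (1-\eta)\sqrt{2\ln n}\big\},\qquad x'=(1+4\eta)x_* .$$

Stop at time 1 if $|Z(1)|\le x'$. Otherwise stop when $|Z|$ falls to $x$, or at $T$. We take $\bar g=g(x',1)\le he^{bx'}/(1-h)$, which tends to zero. Also,

$$p\ge(1-h)\big(\Phi(-x)-\Phi(-x')\big)\ge n^{-(1-\eta)^2+o(1)},\qquad p_{\rm esc}\le\min\{q(x),\,2\Phi(b-x')\}.$$

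When $x=(1+\eta)x_*$, the first term in the minimum is $o(1/n)$ by Eq. S6. Otherwise $x'\ge(1+\eta)\sqrt{2\ln n}$, because $(1+4\eta)(1-\eta)\ge(1+\eta)^2$, and the second term is $o(1/n)$. Again $W\to0$.

For constant $h$, Eq. 1 follows by solving $\gamma_{\min}T(4+\ln T)=32\ln n$ to first order.

**Whole batches.** Restricting the plans cannot decrease $W$, so only Case A needs a new rule. Keep its parameters and its $\bar g$, rounding $T$ and $t_0$ down to integers. Let $\sigma$ be the first positive integer with $|Z(\sigma)|>x/2$.

- If $\sigma\le t_0$, stop at the first integer $t\ge\sigma$ with $|Z(t)|\le x$.
- If $\sigma>t_0$, stop at the first integer $t>t_0$ with $|Z(t)|>x$.

In either case, stop at $T$ at the latest. The argument for Eq. S4, with the barrier $x/2$ on $[1,t_0]$, shows that a test ends above $x$ with probability $n^{-o(1)}$. It remains to prove that $p_{\rm esc}=o(1/n)$.

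Let $D=\sum_{t=1}^T(X(t)-X(t-1))^2$. We show that an escape forces

$$D\ge(1-o(1))\,x^2(\ln T)/4 .$$

If $\sigma>t_0$, an escape requires a final jump from $|Z|\le x$ to $|Z|>x'$. Then $D\ge\eta^2x_*^2t_0$, which is more than enough. If $\sigma\le t_0$, an escape requires $|Z(t)|>x$ for $t=\sigma,\dots,T$. When $\sigma\ge\ln T$, the jump at $\sigma$ alone gives $D\ge x^2\sigma/4$. When $\sigma<\ln T$, Hardy's inequality gives

$$4D\ge\sum_{t=1}^T\frac{X(t)^2}{t^2}\ge x^2\ln\frac T\sigma\ge x^2(\ln T-\ln\ln T).$$

Finally, $\sqrt D\le\chi_T+b\sqrt T$, where $\chi_T$ is the norm of the $T$ Brownian increments. Gaussian concentration gives $\Pr(\chi_T\ge\sqrt T+y)\le e^{-y^2/2}$. Since $\sqrt T=O(x)$,

$$p_{\rm esc}\le\exp\{-(1-o(1))\,x^2(\ln T)/8\}=n^{-(1+\eta)^2+o(1)} .\qquad∎$$

### S4. The critical window: proof of Theorem 2

Let $\mu=\sqrt\gamma$. We need $Q_\mu(x)$ up to a constant factor. The reduction of square-root boundaries to an Ornstein–Uhlenbeck eigenvalue problem goes back to Breiman [13]. Airy corrections near curved boundaries appear in Groeneboom [14] and Ferrari and Spohn [15]. We prove the estimate in the form needed here.

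**Lemma 4.** *As $x\to\infty$, uniformly in $T\ge x^2/(4\gamma)$,*

$$-\ln Q_\mu(x)=\tfrac12L(x^2/4)+O(1).$$

*Proof.* Put

$$y=x^2/4,\qquad t_*=y/\gamma,\qquad\ell=\tfrac12\ln t_*,\qquad w=y^{-1/6}.$$

Let $U(z)$ be the probability, under drift $\mu$, that $Z>x$ on $[t_*,T]$ given $Z(t_*)=z$. Since $\mu\sqrt{t_*}=x/2$, a change of measure on $[0,t_*]$ gives

$$Q_\mu(x)=E_0\big[e^{xZ(t_*)/2-x^2/8}\,U(Z(t_*));\ Z>x\text{ on }[1,t_*]\big].$$

Under $\Pr_0$, the process $r\mapsto Z(e^{2r})$ is a stationary Ornstein–Uhlenbeck process with generator $\partial_z^2-z\partial_z$. Kill it at $x$, and conjugate by the square root of the normal density. The negative generator becomes $-\partial_z^2+z^2/4-1/2$ on $(x,\infty)$, with a Dirichlet boundary condition. Under the substitution $z=x+wv$, this operator is $y-\frac12+w^{-2}H_w$, where

$$H_w=-\partial_v^2+v+w^4v^2/4\quad\text{on }L^2(0,\infty).$$

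Consequently

$$Q_\mu(x)=(2\pi)^{-1/2}\,w\,e^{-y/2-(y-1/2)\ell}\,\big\langle F,\ e^{-\ell H_w/w^2}G\big\rangle,\tag{S7}$$

with

$$F(v)=e^{-v/w^2-w^2v^2/4},\qquad G(v)=e^{-w^2v^2/4}\,U(x+wv).$$

*The spectrum.* Let $\omega_1(w)<\omega_2(w)$ be the two lowest eigenvalues of $H_w$, and let $\psi_w\ge0$ be its normalized ground state. At $w=0$ we have $\omega_1(0)=\omega$ and $\psi_0(v)\propto\mathrm{Ai}(v-\omega)$. Since $H_w\ge H_0$, we have $\omega_j(w)\ge\omega_j(0)$. The trial function $\psi_0$ then gives $\omega_1(w)=\omega+O(w^4)$. Also $\langle\psi_w,H_0\psi_w\rangle\le\omega_1(w)\to\omega$, so the spectral gap of $H_0$ implies that $\psi_w\to\psi_0$ in $L^2$.

*The coefficient of $F$.* On $[0,1]$, $\psi_w$ is $\psi_w'(0)$ times the solution of its differential equation with initial value 0 and slope 1. That solution converges in $C^1[0,1]$ as $w\to0$. Hence $\psi_w'(0)\to\psi_0'(0)>0$, and $\psi_w(v)\asymp v$ on $[0,1]$, uniformly for small $w$. By Cauchy–Schwarz, the range $v>1$ contributes $O(e^{-1/w^2})$. Therefore $\langle F,\psi_w\rangle\asymp w^4$.

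*The coefficient of $G$.* Integrating the differential equation and using $\psi_w'(0)>0$ gives $\int v\psi_w\le\omega_1(w)\int\psi_w$. By Markov's inequality and Cauchy–Schwarz,

$$\langle\psi_w,G\rangle\le\int_0^\infty\psi_w\le2\int_0^{2\omega_1(w)}\psi_w=O(1).$$

For a lower bound, start from $Z(t_*)=x+wv$. At time $t_*+s$, the height of $X$ above the boundary is

$$wv\sqrt{t_*}+\tilde B(s)+\mu\big(\sqrt{t_*+s}-\sqrt{t_*}\big)^2,$$

where $\tilde B$ is a standard Brownian motion. Put $s=\xi/(\gamma w^4)$ and multiply by $\mu w^2$. For another standard Brownian motion $\hat B$, and $w\le1$, the result is

$$v+\hat B(\xi)+\frac{\xi^2}{\big(1+\sqrt{1+w^2\xi}\big)^2}\ \ge\ v+\hat B(\xi)+\big(\sqrt{1+\xi}-1\big)^2 .$$

The last term is nonnegative and grows linearly. For $v\ge1$, the right side therefore stays positive forever with probability bounded away from zero. Hence $G$ is bounded below on $[1,2]$, and $\langle\psi_w,G\rangle\asymp1$.

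*Conclusion.* Since $\ell w^2\to0$, the ground state contributes $\asymp w^4e^{-\ell\omega/w^2}$ to the inner product in Eq. S7. The rest of the spectrum contributes at most

$$e^{-\ell\omega_2(0)/w^2}\|F\|\,\|G\|=O\big(w^{-1/2}e^{-\ell\omega_2(0)/w^2}\big),$$

which is negligible in comparison. Thus

$$-\ln Q_\mu(x)=\frac y2+\frac12\Big(y-\frac12+\omega y^{1/3}\Big)\ln\frac y\gamma+\frac56\ln y+O(1)=\frac12L(y)+O(1).\qquad∎$$

*Proof of Theorem 2.* Put $x_n=2\sqrt{y_n}=\mu\sqrt{T_n}/2$, and note that $x_n^2=o(\ln n)$. By Eq. S5, $hQ_\mu\le q\le2Q_\mu$. Moving $x$ from $x_n$ to $x_n\pm\delta/x_n$ changes $x^2/4$ by $\pm\delta/2+o(1)$, and $L'(y)\to\infty$. Lemma 4 therefore gives, for each fixed $\delta>0$,

$$nq(x_n-\delta/x_n)\to\infty,\qquad nq(x_n+\delta/x_n)\to0 .\tag{S8}$$

Direct expansion gives, uniformly for bounded $c$ and $d'$,

$$\Lambda(x_n+c/x_n,\ T_n+d')\to\tfrac12e^{2c-\gamma d'/4}.\tag{S9}$$

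For the lower bound on $W$, take $x=x_n-\delta/x_n$. The exponent $s(x-s/2)$ in Eq. S1 is concave in $s=\mu\sqrt t$, so it is smallest at $t=1$ or $t=T$. It tends to infinity at $t=1$, and to $-2\delta-\gamma d/4$ at $t=T$. Hence

$$\liminf\ \min_{1\le t\le T}\Lambda(x,t)\ge\tfrac12e^{-2\delta-\gamma d/4}.$$

Apply Lemma 2(a) with Eq. S8, and let $\delta\to0$. This shows that $\liminf W$ is at least the stated limit.

For the upper bound, use the screening rule with

$$x=x_n+\delta/x_n,\qquad x'=x_n+2\delta/x_n,\qquad t_0=T-\delta .$$

By Eq. S8, $np_{\rm esc}\to0$. By Eq. S9, $\max_{t_0\le t\le T}\Lambda(x',t)\to\frac12e^{4\delta+\gamma\delta/4-\gamma d/4}$.

To bound $p$, let $f(t)=(x-2)t/\sqrt{t_0}$. The Cameron–Martin bound used in Lemma 3 and the Brownian small-ball estimate give

$$\Pr\big(\max_{[0,t_0]}|B-f|<1\big)\ge e^{-x^2/2}\Pr\big(\max_{[0,t_0]}|B|<1\big)\ge e^{-x^2/2-O(t_0)}=e^{-O(x^2)} .$$

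On this event a null test has $|Z|<x$ on $[1,t_0]$, and $x\sqrt T-B(t_0)=O(x)$. The remaining increment has variance $\delta$, so it makes $Z(T)>x$ with probability $e^{-O(x^2)}$. Thus $p\ge n^{-o(1)}$. Apply Lemma 2(b) and let $\delta\to0$. ∎

### S5. Gamma-distributed effect sizes: proof of Theorem 3

A genuine $\theta$ now has density proportional to $|\theta|^{2\nu-1}e^{-\theta^2/\beta}$.

**The floor.** We first show that, as $x\to\infty$ and $T\to\infty$,

$$-\ln q(x)\sim x^2/(2\rho).\tag{S10}$$

We have $I(x,rx,T)=x^2I(1,r,T)$, and integration gives

$$I(1,r,\infty)=\tfrac18+\tfrac14\ln\tfrac1{2r}\quad(0<r\le\tfrac12),\qquad I(1,r,\infty)=\tfrac12(1-r)_+^2\quad(r\ge\tfrac12).$$

The function $K_T(r)=r^2/\beta+I(1,r,T)$ is convex on $r\ge0$. For $T=\infty$, its minimizer is $r_0=\sqrt{\beta/8}$ if $\beta\le2$, and $r_0=\beta/(\beta+2)$ if $\beta\ge2$. In both cases the minimum is $1/(2\rho)$. Once $T>1/(4r_0^2)$, the functions $K_T$ and $K_\infty$ agree near $r_0$, so they have the same minimum. Hence

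$$I(x,\theta,T)\ge x^2/(2\rho)-\theta^2/\beta\qquad\text{for all }\theta\ge0 .$$

For any $\eta\in(0,1)$, Eq. S5 and Lemma 3 now give

$$q(x)\le2E\,e^{-(1-\eta)I(x,|\theta|,T)}\le2e^{-(1-\eta)x^2/(2\rho)}\,E\,e^{(1-\eta)\theta^2/\beta},$$

and the last expectation is finite.

Conversely, $|\theta|\ge r_0x$ has probability $\exp\{-(1+o(1))r_0^2x^2/\beta\}$. Apply Lemma 3 with $\theta=r_0x$ and $\delta=\sqrt x$. The condition defining $A$ holds on $[1,4/r_0^2]$ with probability tending to one, by Eq. S2. At later times $\theta t-x\sqrt t\ge r_0xt/2$, while $\sup_{t\ge1}|B(t)|/t$ is finite almost surely. So $\Pr(A)\to1$, uniformly in $T$, and

$$Q_{r_0x}(x)\ge\exp\{-(1+o(1))\,x^2I(1,r_0,\infty)\}.$$

Multiplying the two probabilities completes the proof of Eq. S10.

**The Bayes factor.** Substituting $s=\theta\sqrt t$ gives, for a constant $C$,

$$\Lambda(z,t)=Ct^{-\nu}e^{z^2/2}\int_{\mathbb R}|s|^{2\nu-1}e^{-s^2/(\beta t)-(s-z)^2/2}\,ds .$$

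For $z,t\ge1$ the integral is $O(z^{2\nu})$. Restricting it to $[z,z+1]$ gives a lower bound. Hence, uniformly in $t\ge1$,

$$\frac{z^2}2-\frac{z^2}{\beta t}-\nu\ln t-O(z)\le\ln\Lambda(z,t)\le\frac{z^2}2-\nu\ln t+O(z).\tag{S11}$$

**Enrichment.** Let $x^2=2(1-\eta)\rho\ln n$ with $\eta$ small. By Eq. S10, $nq(x)\to\infty$.

In case (a) with $c<\rho/\nu$, choose a large constant $t_1$. Then Eq. S11 shows that $\Lambda(x,t)\to\infty$ uniformly on $[t_1,T]$. On $[1,t_1]$,

$$\Lambda(x,t)\ge\int\cosh(x\sqrt\gamma)\,e^{-\gamma t_1/2}\,\Gamma(d\gamma)\to\infty .$$

In case (b) with $c<\rho-1$, Eq. S2 with $r=1+\eta$ gives

$$n\Pr\nolimits_0\big(\max_{[1,T]}|Z|>x\big)=O\big(n^{1+c-\rho(1-\eta)/(1+\eta)}\big)\to0 .$$

In both cases Lemma 2(a) gives $W\to1$.

**Loss of enrichment.** Use the screening rule with $x^2=2(1+\eta)\rho\ln n$ and $x'=x+1$, where $\eta$ is small. By Eq. S10, $np_{\rm esc}\to0$. In Eq. S4 take $\lambda=\eta$, so that

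$$\zeta=n^{-\rho(1+\eta)/(1-\eta)+o(1)} .$$

In case (a) with $c>\rho/\nu$, take $t_0=\eta T$. By Eq. S11, $\Lambda(x',t)\le n^{(1+\eta)\rho-\nu c+o(1)}$ on $[t_0,T]$, so $\bar g\to0$. Here $J=1$, and $n\zeta\to\infty$ because $\rho<1$.

In case (b) with $c>\rho-1$, monotonicity in $T$ lets us assume that $c<\rho$. Take $t_0=\sqrt T$. Again $\bar g\to0$ by Eq. S11. Now $J\asymp n^c$, so $nJ\zeta\to\infty$.

In both cases $\Pr_0(\max_{[1,t_0]}|Z|<x)\to1$, by Eq. S2 with $r=1+\eta$. Since $1-(1-\zeta)^J\ge\frac12\min(1,J\zeta)$, Eq. S4 gives $np\to\infty$. Lemma 2(b) gives $W\to0$. ∎

### S6. Practices that preserve enrichment: proof of Proposition 1

First rank the tests by $\max_{[1,T]}|Z_i|$. Choose $m>0$ with $h'=h\,\Gamma([m^2,\infty))>0$, and fix $M\ge2/h'$. Define $z$ by $n\Phi(-z)=M$, and put $x=z+m\sqrt T$.

Each test has $|Z(T)|>x$ with probability at least $h'M/n$. So all top $u$ maxima exceed $x$, except with probability at most $4/(h'M)$. We also have $ne^{-z^2/2}=O(z)$. Eq. S2 with $r=1+x^{-2}$ therefore gives

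$$n\Pr\nolimits_0\big(\max_{[1,T]}|Z|>x\big)=O\Big(z\,(1+x^2\ln T)\,e^{-zm\sqrt T-m^2T/2}\Big).$$

Since $z\to\infty$, this tends to zero uniformly in $T\ge1$. Thus $\limsup(1-\mathrm{EPGS})\le4/(h'M)$, and $M$ is arbitrary.

Now let the sample sizes be independent of the effects and the data. Condition on the sample sizes and the effects. The statistics are then independent. Compared with $T=1$, each null $|Z_i|$ has the same distribution and each genuine $|Z_i|$ is stochastically larger. EPGS is therefore at least its value at $T=1$, which tends to one by the first part. ∎
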